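# A Universal Multiplicative FDR Bound for the Benjamini–Hochberg Procedure Holds on Average over the Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

For correlated two-sided Gaussian tests, Lei [2026] showed that the false discovery rate of the Benjamini–Hochberg procedure at level $q$ obeys no bound of the form $Cq$. We show that every such failure requires the overall size of the signals to be tuned. Fix any number $m$ of hypotheses, any correlation matrix and any vector $\boldsymbol\theta$, and let the mean be $c\boldsymbol\theta$. We prove that the FDR, averaged over $c\in[0,1]$, is at most $Cq$ for a universal constant $C$. Thus, in every Gaussian population, large inflation is confined to a small fraction of sample sizes. If $q\downarrow0$ and $\log\log(m/q)=o(\sqrt{\log(1/q)})$, the average is at most $\{1+o(1)\}\pi_0q$, where $\pi_0$ is the null proportion. To first order, this is the FDR under independence. Finally, the worst average over a range of signal strengths of relative width $\delta$ has exact order $q/\delta$ for $1/\sqrt{\log(1/q)}\le\delta\le1$.

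## 1 Introduction

Let $X\sim N(0,\Sigma)$, where $\Sigma$ is an $m\times m$ correlation matrix that may be singular. The data are

$$T=c\boldsymbol\theta+X .$$

The vector $\boldsymbol\theta\in\mathbb R^m$ fixes the positions, signs and relative sizes of the signals, and $c\ge0$ is their overall strength. For standardized means of $n$ observations, $c$ is proportional to $\sqrt n$. The hypothesis that $T_i$ has mean zero is tested with $P_i=p(|T_i|)$, where $p(r)=2\overline\Phi(r)$ and $\overline\Phi$ is the standard normal upper tail.

At level $q$, the Benjamini–Hochberg (BH) procedure [Benjamini and Hochberg, 1995] rejects the $R$ smallest p-values. Here $R$ is the largest $k$ with $P_{(k)}\le qk/m$, or zero if there is no such $k$. With $V$ the number of false rejections, put

$$\mathrm{FDP}(c)=\frac{V}{R\vee1},\qquad \mathrm{FDR}(c)=\mathbb E\,\mathrm{FDP}(c),\qquad L=\log(1/q),\qquad \pi_0=\frac{\#\{i:\theta_i=0\}}m .$$

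Simulations long suggested that $\mathrm{FDR}\le q$ for every $\Sigma$ [Reiner-Benaim, 2007]. Dobriban [2026] disproved this. Lei [2026] then disproved the weaker folklore conjecture $\mathrm{FDR}\le Cq$, by constructing one-factor models with FDR of order $q\sqrt L$. Wei [2026] proved the general upper bound $O(qL)$.

These results do not say how common large inflation is, and Lei [2026] calls for theory that identifies when BH can be trusted. The signal means in his example are placed at a precise multiple of the BH critical values. We ask whether tuning of this kind is unavoidable, even for an adversary who chooses $m$, $\Sigma$ and $\boldsymbol\theta$ together.

It is. Theorem 1 gives a universal constant $C$ such that

$$\sup_{m,\boldsymbol\theta,\Sigma}\ \int_0^1\mathrm{FDR}(c)\,dc\le Cq. \tag{1}$$

So the folklore conjecture becomes true after averaging over one scalar. The procedure is unchanged and its level is fixed. Theorem 2 shows that the original conjecture is asymptotically true in the same sense, over a wide range of dimensions:

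$$\int_0^1\mathrm{FDR}(c)\,dc\le\{1+o(1)\}\pi_0q\qquad\text{if } q\downarrow0,\quad \log\log(m/q)=o(\sqrt L), \tag{2}$$

uniformly in $\boldsymbol\theta$ and $\Sigma$. Theorems 1 and 3 together determine how much uncertainty about $c$ is needed. For small $q$,

$$\sup_{m,\boldsymbol\theta,\Sigma}\ \frac1\delta\int_{1-\delta}^1\mathrm{FDR}(c)\,dc\asymp\frac q\delta,\qquad L^{-1/2}\le\delta\le1. \tag{3}$$

The closest earlier result is the bound of Wei [2026], which combines a Gaussian maximal inequality with the FDR-linking theorem of Su [2018]. That argument allows arbitrary non-null p-values, and in that generality its order $qL$ is sharp. For Gaussian data, Theorem 1 strengthens it. The *sum* of the FDRs at about $L$ equally spaced signal strengths obeys the bound $O(qL)$ that was known for one of them.

Earlier bounds of order $q$ restrict the dependence. They assume, for example, positive regression dependence [Benjamini and Yekutieli, 2001], decaying correlations [Shang and Guo, 2026], or an eigenvalue bound together with few signals [Wei, 2026]. Sun [2026] explains the usual robustness of BH through an expansion for weakly correlated factor models. Our results place no restriction on $\Sigma$. They are a smoothed analysis in the sense of Spielman and Teng [2004], with a single perturbed parameter.

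The proof rests on a geometric observation. Inflation requires the BH cutoff to become stricter as a null statistic grows. Conditionally on its regression residuals, increasing that statistic moves the noise along a chord of a convex set, inside which noise alone causes no rejection. We show that any tightening of the cutoff along the chord can be essentially undone by multiplying $c$ by a factor that is typically bounded. Measured in units of $c$, the total tightening is therefore bounded.

## 2 Upper bound

Throughout, $0<q\le1/e$, so that $L\ge1$. The letter $C$ denotes universal constants, and $|\cdot|$ applied to a subset of $\mathbb R$ is Lebesgue measure.

### 2.1 Preliminaries

Put $y(r)=-\log p(|r|)$. For $r>0$, the derivative $y'(r)$ is the normal hazard. It is increasing, with $r<y'(r)<r+1/r$, and $y(r)\ge r^2/2$ [Lei, 2026, Lemma 1]. Hence $y$ is even and convex, with $y(0)=0$. Its inverse $u$ on $[0,\infty)$ is concave. Each $y(X_i)$ is standard exponential.

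Let $s_k=L+\log(m/k)$. Define the cutoff $\hat s(T)=s_R$, with $\hat s(T)=\infty$ if $R=0$. BH rejects exactly those $j$ with $y(T_j)\ge\hat s(T)$. The sets $\{T:\hat s(T)\le s\}$ are closed. For $s\in\mathbb R$ and $x\in\mathbb R^m$, put

$$A(s,x)=\frac{e^s}{m}\#\{j:y(x_j)\ge s\},\qquad A(\infty,x)=0 .$$

The definitions give

$$A(s+r,x)\le e^rA(s,x)\quad(r\ge0),\qquad A(s,T)<e^L\quad(s<\hat s(T)). \tag{4}$$

Since $1/R=qe^{\hat s}/m$ when $R\ge1$, they also give

$$\mathrm{FDP}(c)\le q\lambda(c,X),\qquad\text{where }\lambda(c,x)=A\big(\hat s(c\boldsymbol\theta+x),x\big)\wedge q^{-1}. \tag{5}$$

If $0\le\varepsilon\le1$ and $(1-\varepsilon)r+\varepsilon r'\le0$, then

$$A\big(s,(1-\varepsilon)z+\varepsilon w\big)\le e^{-r}A(s+r,z)+e^{-r'}A(s+r',w). \tag{6}$$

Indeed, by convexity, an index with $y(z_j)<s+r$ and $y(w_j)<s+r'$ is not counted on the left.

We use the Prékopa–Leindler inequality in the following form [Prékopa, 1973, Gardner, 2002]. Let $W$ be a centered Gaussian vector, and let $\alpha_j>0$ be finitely many weights with sum one. For nonnegative measurable functions,

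$$h\Big(\sum_j\alpha_jw_j\Big)\ge\prod_jh_j(w_j)^{\alpha_j}\ \text{ for all }(w_j)\quad\Longrightarrow\quad \mathbb Eh(W)\ge\prod_j\{\mathbb Eh_j(W)\}^{\alpha_j}. \tag{7}$$

In particular, $r\mapsto\mathbb P\{(W,r)\in\mathcal C\}$ is log-concave for every convex Borel set $\mathcal C$.

For a fixed index $i$, write

$$X=W+X_iv,\qquad v=\text{the $i$th column of }\Sigma, \tag{8}$$

as in Fithian and Lei [2022]. Then $W$ is centered Gaussian and independent of $X_i$, with $W_i=0$ and $v_i=1$. If $K$ is convex and symmetric about the origin, then $\mathbb P(W+rv\in K)$ is even and log-concave in $r$. It is therefore nonincreasing in $|r|$.

The first lemma is the positive-dependence argument of Benjamini and Yekutieli [2001], with an error term.

**Lemma 1.** *Let $0<b\le\infty$. For $0\le t<b$, let $Q_t$ be a measure on $[0,\infty]$ of total mass $B<\infty$, depending measurably on $t$. Put $G(s,t)=Q_t((s,\infty])$. Then*

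$$\int_0^be^{-t}\int_{[0,t]}e^\sigma\,Q_t(d\sigma)\,dt\le B+\iint_{0<s<t<b}e^{s-t}\{G(s,t)-G(s,s)\}_+\,ds\,dt .$$

*Proof.* By monotone convergence, we may take $b<\infty$. Integrate the identity

$$e^\sigma\mathbf 1\{\sigma\le t\}=1-e^t\mathbf 1\{\sigma>t\}+\int_0^te^s\mathbf 1\{\sigma>s\}\,ds .$$

It shows that the left side is at most

$$B-\int_0^bG(s,s)\,ds+\iint_{0<s<t<b}e^{s-t}G(s,t)\,ds\,dt .$$

The claim follows because $\int_s^be^{s-t}dt\le1$. □

We measure the size of a noise vector by

$$\Gamma(x)=\max_{\emptyset\ne J\subset\{1,\dots,m\}}\Big\{\frac1{\#J}\sum_{j\in J}y(x_j)+\log\frac{\#J}m\Big\}.$$

This function is even, convex and nonnegative. It vanishes at the origin and has compact sublevel sets. Taking $J=\{j:y(x_j)\ge s\}$ gives

$$A(s,x)\le e^{\Gamma(x)}\qquad\text{for all }s. \tag{9}$$

The next lemma restates the maximal inequality of Wei [2026, Theorem 3.1]. We include a version of Wei's argument.

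**Lemma 2.** *For all $t$, both $\mathbb P\{\Gamma(X)\ge t\}$ and $\mathbb P\{\Gamma(W)\ge t\}$ are at most $e^{1-t}$.*

*Proof.* Assume $t\ge1$. For $s\ge0$, let

$$H(s,x)=\frac{e^s}m\sum_j\{y(x_j)-s\}_+=\int_0^\infty e^{-r}A(s+r,x)\,dr .$$

Let $\tau(x)$ be the first $s\ge0$ with $H(s,x)\ge e^{t-1}$. Suppose $J$ attains $\Gamma(x)\ge t$, and let $\bar y\ge1$ be the average of $y(x_j)$ over $J$. Then $H(\bar y-1,x)\ge e^{\Gamma(x)-1}$, so $\tau(x)<\infty$.

Each set $\{\tau>s\}$ is convex and symmetric. Thus $\mathbb P\{\tau(X)+r>s\mid y(X_i)\}$ is nonincreasing in $y(X_i)$. Apply Lemma 1 to the conditional laws of $\tau(X)+r$ and average over $i$. This gives $\mathbb EA(\tau(X)+r,X)\le1$ for each $r\ge0$. Integrating against $e^{-r}dr$ gives $e^{t-1}\mathbb P\{\tau(X)<\infty\}\le1$.

Finally, the monotonicity noted after (8) gives $\mathbb P(W\in K)\ge\mathbb P(X\in K)$ for $K=\{\Gamma<t\}$. □

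We also need the fact that $W$ usually divides its chord into comparable parts.

**Lemma 3.** *Let $K$ be a compact convex set that is symmetric about the origin and has nonempty interior. On $\{W\in K\}$, put $\rho^\pm=\max\{r\ge0:W\pm rv\in K\}$. Then $\rho^\pm>0$ almost surely on this event, and*

$$\mathbb E\big[\log^2(1+4\rho^+/\rho^-);\,W\in K\big]\le C .$$

*Proof.* Condition on $W\in K$. By symmetry, $\rho^+$ and $\rho^-$ have the same survival function

$$g(r)=\mathbb P(\rho^\pm\ge r\mid W\in K)=\mathbb P(W+rv\in K\mid W\in K).$$

It is log-concave by (7), it is positive near zero, and $g(0)=1$. Therefore $g(\alpha r)\ge g(r)^\alpha$ for $0<\alpha\le1$, and $\rho^\pm>0$ almost surely.

Let $\rho_0>0$ be a median. The preceding inequality gives

$$1-g(\alpha\rho_0)\le1-2^{-\alpha}\le\alpha\quad(0<\alpha\le1),\qquad g(\beta\rho_0)\le g(2\rho_0)^{\beta/2}\le2^{-\beta/2}\quad(\beta\ge2).$$

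So both variables $\log(\rho^\pm/\rho_0)$ have universally bounded conditional second moments. The claim follows. □

The last preliminary lemma is deterministic. Mixing the data with a vector that has few exceedances cannot loosen the BH cutoff by much.

**Lemma 4.** *Let $U=(1-\varepsilon)T+\varepsilon Y$, where $T,Y\in\mathbb R^m$ and $0<2\eta\le\varepsilon\le1$. If $A(\hat s(U)-1,Y)\le\eta e^{L-1}$, then*

$$\hat s(T)\le\hat s(U)+2\eta .$$

*Proof.* We may assume $\hat s(U)=s_k$ with $k\ge1$. At least $k$ indices have $y(U_j)\ge s_k$. By hypothesis, at most $\eta k$ indices have $y(Y_j)\ge s_k-1$. Hence at least $k'=\lceil(1-\eta)k\rceil$ indices have both $y(U_j)\ge s_k$ and $y(Y_j)<s_k-1$.

For each of these, convexity gives $(1-\varepsilon)\{y(T_j)-s_k\}\ge\varepsilon$. Therefore

$$y(T_j)\ge s_k+2\eta\ge s_k-\log(1-\eta)\ge s_{k'} .$$

So BH makes at least $k'$ rejections on $T$, and $\hat s(T)\le s_{k'}\le s_k+2\eta$. □

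### 2.2 Construction

The BH cutoff is too irregular for a direct use of Lemma 1 when $m$ is unrestricted. We replace it by a family of more regular cutoffs, which favor thresholds at which $A$ is large. Define

$$\kappa(w)=1+\{\Gamma(w)-L/2\}_+,\qquad f(\lambda)=\frac{\log(1+\lambda)}L+\sqrt{q\lambda},$$

$$\xi(z)=2e^2qe^{\Gamma(z)}+2e^{1-L/2},\qquad M(s,z)=\sup_{r\ge0}e^{-r}A(s-r,z),$$

with $M(\infty,z)=0$. The function $\kappa$ is convex. The function $f$ is increasing and maps $[0,1/q]$ into $[0,3]$.

Let $a\in\mathbb R$ and $z\in\mathbb R^m$. A quadruple

$$(s,c_0,\varepsilon,w)\in\{s_1,\dots,s_m\}\times[0,1]\times[0,1]\times\mathbb R^m$$

is an *$a$-witness for $z$* if the vector $x=(1-\varepsilon)z+\varepsilon w$ satisfies

$$\hat s(c_0\boldsymbol\theta+x)\le s,\qquad c_0-f\{A(s,x)\wedge q^{-1}\}+10\varepsilon\kappa(w)\le a. \tag{10}$$

Let $\tau_a(z)$ be the smallest $s$ in such a witness, or $\infty$ if there is none. The term $10\varepsilon\kappa(w)$ makes this an infimal convolution, in the manner of McShane [1934].

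The conditions in (10) are closed. Hence $\{(a,z):\tau_a(z)\le s\}$ is a projection of a $\sigma$-compact set and is Borel. The same observation shows that the extrema over $c$ used below are measurable.

**Lemma 5.** *Let $x=(1-\varepsilon)z+\varepsilon w$ with $0\le\varepsilon\le1$.*

*(i) If $c_0,c\in[0,1]$ and $c-c_0\ge\varepsilon\kappa(w)+\xi(z)$, then $\hat s(c\boldsymbol\theta+z)\le\hat s(c_0\boldsymbol\theta+x)+1$.*

*(ii) If $\varepsilon\le1/2$, then $f\{A(s,x)\wedge q^{-1}\}\le f\{M(s,z)\}+6\varepsilon\kappa(w)+3/L$ for every $s$.*

*(iii) For every $a$, we have $\tau_{a+10\varepsilon\kappa(w)}(z)\le\tau_a(x)$.*

*Proof.* (i) Put $\bar\varepsilon=1-c_0/c\in[c-c_0,1]$ and $\varepsilon'=\bar\varepsilon-\varepsilon$. Then $\varepsilon'\ge\varepsilon\{\kappa(w)-1\}\ge0$, and

$$c_0\boldsymbol\theta+x=(1-\bar\varepsilon)(c\boldsymbol\theta+z)+\bar\varepsilon Y,\qquad Y=\frac{\varepsilon w+\varepsilon'z}{\bar\varepsilon}.$$

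Since $\bar\varepsilon\ge\xi(z)$, the number $d=\log(2e/\bar\varepsilon)$ is at most $\min\{L/2,\,L-\Gamma(z)-1\}$. Convexity of $\Gamma$ gives

$$\bar\varepsilon\{\Gamma(Y)+d-L\}\le\varepsilon\{\Gamma(w)-L/2\}-\varepsilon'\le0 .$$

By (9), $A(\cdot,Y)\le e^{L-d}=(\bar\varepsilon/2)e^{L-1}$. Apply Lemma 4 with weight $\bar\varepsilon$ and $\eta=\bar\varepsilon/2$.

(ii) Write $\lambda=A(s,x)\wedge q^{-1}$ and $M=M(s,z)$. For $d\ge0$, use (6) with $r=-2\varepsilon d$ and $r'=d$. Together with (9), this gives

$$\lambda\le e^{4\varepsilon d}M+e^{\Gamma(w)-d}.$$

The choice $d=\Gamma(w)\le L\kappa(w)$ gives

$$\frac{\log(1+\lambda)}L\le\frac{\log(1+M)}L+4\varepsilon\kappa(w)+\frac{\log2}L .$$

The choice $d=\kappa(w)-1$ gives $e^{-2\varepsilon d}\sqrt{q\lambda}\le\sqrt{qM}+e^{-L/4}$. Because $q\lambda\le1$, it follows that

$$\sqrt{q\lambda}\le\sqrt{qM}+2\varepsilon\kappa(w)+e^{-L/4}.$$

Add the two bounds and use $e^{-L/4}\le2/L$.

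(iii) Let $(s,c_0,\varepsilon_1,w_1)$ be an $a$-witness for $x$. Put $\bar\varepsilon=(1-\varepsilon_1)\varepsilon+\varepsilon_1$, and choose $\bar w$ with $\bar\varepsilon\bar w=(1-\varepsilon_1)\varepsilon w+\varepsilon_1w_1$. Then

$$(1-\varepsilon_1)x+\varepsilon_1w_1=(1-\bar\varepsilon)z+\bar\varepsilon\bar w,\qquad \bar\varepsilon\kappa(\bar w)\le\varepsilon\kappa(w)+\varepsilon_1\kappa(w_1).$$

So $(s,c_0,\bar\varepsilon,\bar w)$ is an $\{a+10\varepsilon\kappa(w)\}$-witness for $z$. □

### 2.3 Proof of the upper bound

For $0\le b\le1+1/L$, let $I_b=[b-1/L,b]\cap[0,1]$. We first compare BH with the new cutoffs for a fixed noise vector.

**Lemma 6.** *For every $z\in\mathbb R^m$,*

$$\int_0^{1+1/L}\sup_{c\in I_b}\lambda(c,z)\,db\le\int_{-3}^2\Lambda_a\,da,\qquad \Lambda_a=e^8\big\{M(\tau_a(z),z)+1+qe^{2\Gamma(z)}\big\}.$$

*Proof.* Suppose $c\in I_b$ and $0<\lambda\le\lambda(c,z)$. Put $a=b-f(\lambda)\in[-3,2]$. We claim that

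$$\lambda\le\Lambda_a. \tag{11}$$

The cutoff $\hat s_c=\hat s(c\boldsymbol\theta+z)$ is finite, and $(\hat s_c,c,0,0)$ is an $a$-witness for $z$. Hence $\tau=\tau_a(z)\le\hat s_c$. Take an $a$-witness $(\tau,c_0,\varepsilon,w)$ and write $M=M(\tau,z)$. By (10), $10\varepsilon\kappa(w)\le5$, so $\varepsilon\le1/2$.

If $c-c_0\ge\varepsilon\kappa(w)+\xi(z)$, then Lemma 5(i) gives $\tau\le\hat s_c\le\tau+1$. By (4), $\lambda\le A(\hat s_c,z)\le eM$, which proves (11) in this case.

Otherwise, (10) and Lemma 5(ii) give

$$c+\frac1L-f(\lambda)\ge a\ge c_0-f(M)+4\varepsilon\kappa(w)-\frac3L\ge c-\xi(z)-f(M)-\frac3L .$$

Since $2e^{1-L/2}\le4/L$, we obtain

$$f(\lambda)\le f(M)+\frac8L+2e^2qe^{\Gamma(z)}.$$

At least one of the following must therefore hold:

$$\log(1+\lambda)\le\log(1+M)+8,\qquad\text{or}\qquad \sqrt{q\lambda}\le\sqrt{qM}+2e^2qe^{\Gamma(z)} .$$

The first gives $\lambda\le e^8(1+M)$. The second gives $\lambda\le2M+8e^4qe^{2\Gamma(z)}$. This proves (11).

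For each fixed $\lambda>0$, the translation $b\mapsto b-f(\lambda)$ thus maps the set $\{b:\sup_{c\in I_b}\lambda(c,z)>\lambda\}$ into $\{a\in[-3,2]:\Lambda_a\ge\lambda\}$. Compare the measures of these sets and integrate over $\lambda$. □

Next we bound the expected value of $M$ at the new cutoffs.

**Lemma 7.** *We have*

$$\mathbb E\Big[\int_{-3}^2M(\tau_a(X),X)\,da;\ \Gamma(X)\le L\Big]\le C .$$

*Proof.* Round $r$ up to an integer in the definition of $M$. By (4), and because $A(s,z)\le A(0,z)$ for $s\le0$,

$$M(s,z)\le\sum_{n\ge0}e^{2-n}A\big((s-n)_+,z\big).$$

Fix $n\ge0$ and an index $i$, and put $\sigma_a=(\tau_a-n)_+$. It suffices to prove

$$\mathbb E\Big[\int_{-3}^2e^{\sigma_a(X)}\mathbf 1\{\sigma_a(X)\le y(X_i)\}\,da;\ \Gamma(X)\le L\Big]\le C. \tag{12}$$

Condition on $W$ in (8) and on the sign of $X_i$. Replacing $v$ by $-v$ if necessary, we have $X=W+u(t)v$, where $t=y(X_i)$ is standard exponential.

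Let $k=\max\{1,\lceil\Gamma(W)/L\rceil\}$, and let $\rho^\pm$ be as in Lemma 3 for $K=\{\Gamma\le kL\}$. The event $\Gamma(X)\le L$ implies $t\le b:=y(\rho^+)$. Put

$$\zeta=\rho^-/4,\qquad w=W-\zeta v .$$

Convexity gives $\Gamma(w)\le\frac34\Gamma(W)+\frac14kL$. Consequently,

$$\kappa(w)=1\ \text{ if }\Gamma(W)\le L/4,\qquad \kappa(w)\le2kL\ \text{ always}. \tag{13}$$

Let $Q_t$ be the image of Lebesgue measure on $[-3,2]$ under $a\mapsto\sigma_a(W+u(t)v)$. Define $G$ as in Lemma 1. For $0<s<t$,

$$W+u(s)v=(1-\varepsilon)\{W+u(t)v\}+\varepsilon w,\qquad \varepsilon=\frac{u(t)-u(s)}{u(t)+\zeta}\le\log\frac{u(t)+\zeta}{u(s)+\zeta}.$$

By Lemma 5(iii), $\sigma_a(W+u(t)v)>s$ implies $\sigma_{a-10\varepsilon\kappa(w)}(W+u(s)v)>s$. Hence

$$G(s,t)-G(s,s)\le10\varepsilon\kappa(w)\le\omega(t)-\omega(s),\qquad \omega(t)=10\kappa(w)\log\{1+u(t)/\zeta\}.$$

Moreover,

$$\iint_{0<s<t<b}e^{s-t}\{\omega(t)-\omega(s)\}\,ds\,dt=\int_0^b\Big(\iint_{0<s<r<t<b}e^{s-t}\,ds\,dt\Big)d\omega(r)\le\omega(b).$$

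Lemma 1 now bounds the conditional version of the left side of (12) by

$$5+10\kappa(w)\log(1+4\rho^+/\rho^-).$$

It remains to average over $W$. By (13) and Lemma 3, the event $\Gamma(W)\le L/4$ contributes at most $C$. For each $j\ge1$, Lemma 2 gives $\mathbb P\{k=j,\ \Gamma(W)>L/4\}\le e^{1-jL/4}$. Apply Cauchy–Schwarz and Lemma 3 with $K=\{\Gamma\le jL\}$ on each of these events. Their total contribution is at most

$$C\sum_{j\ge1}jL\,e^{-jL/8}\le C,$$

uniformly in $L\ge1$. This proves (12). □

We can now prove the main result. It even allows the signal strength to be chosen after the noise is seen, within a window of length $1/L$.

**Theorem 1.** *There is a universal constant $C$ such that, for every $0<q\le1/e$, every $m$, every $\boldsymbol\theta\in\mathbb R^m$ and every correlation matrix $\Sigma$,*

$$\int_0^{1+1/L}\mathbb E\Big[\sup_{c\in I_b}\mathrm{FDP}(c)\Big]db\le Cq. \tag{14}$$

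*Consequently, every probability measure $\nu$ on $[0,1]$ satisfies*

$$\int\mathrm{FDR}(c)\,\nu(dc)\le CqL\sup_b\nu(I_b). \tag{15}$$

*In particular, (1) holds.*

*Proof.* By Lemma 2, the event $\Gamma(X)>L$ contributes at most $2eq$ to (14). By (5) and Lemmas 6 and 7, its complement contributes at most

$$Cq\big\{1+q\,\mathbb E[e^{2\Gamma(X)};\Gamma(X)\le L]\big\}.$$

Lemma 2 bounds the last expectation by $1+\int_0^L2e^{2t}e^{1-t}\,dt\le1+2e/q$. This proves (14).

Each $c\in[0,1]$ lies in $I_b$ for a set of $b$ of measure $1/L$. Hence

$$\int\mathrm{FDP}(c)\,\nu(dc)\le L\int_0^{1+1/L}\nu(I_b)\sup_{c\in I_b}\mathrm{FDP}(c)\,db,$$

and (15) follows. Taking $\nu$ uniform gives (1) for $q\le1/e$. For larger $q$, (1) is trivial. □

**Corollary 1.** *The following hold for every $m$ and $\Sigma$, with a universal constant $C$.*

*(a) For every $\boldsymbol\theta$ and $K>0$, we have $|\{c\in[0,1]:\mathrm{FDR}(c)\ge Kq\}|\le C/K$.*

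*(b) For every $\boldsymbol\theta$ and $0<\delta\le1$,*

$$\frac1\delta\int_{1-\delta}^1\mathrm{FDR}(c)\,dc\le Cq\min\{1/\delta,L\}.$$

*(c) Let $\mathrm{FDR}_n$ be the FDR of BH applied to the standardized sample means of $n$ independent $N(\boldsymbol\mu,\Sigma)$ observations. For every $\boldsymbol\mu$ and every integer $N\ge L$,*

$$\frac1N\sum_{n=1}^N\mathrm{FDR}_n\le Cq .$$

*(d) Let $c$, $\boldsymbol\theta$ and $X$ be independent. Suppose $c$ has a nonincreasing density on $(0,\infty)$, such as a half-normal or half-Cauchy density. Then the unconditional FDR is at most $Cq$, whatever the law of $\boldsymbol\theta$.*

*Proof.* Part (a) is Markov's inequality. Part (b) is (15) with $\nu$ uniform on $[1-\delta,1]$.

For (c), take $\boldsymbol\theta=\sqrt N\boldsymbol\mu$, and let $\nu$ be uniform on the points $\sqrt{n/N}$. These points are at least $1/(2N)$ apart, so $\nu(I_b)\le2/L+1/N\le3/L$.

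For (d), write the density as a mixture of uniform densities on intervals $[0,b]$. Condition on $b$ and $\boldsymbol\theta$, and apply (1) to $b\boldsymbol\theta$. □

**Remark 1 (Other errors and one-sided tests).** The proof uses the definition of the FDP only through (5). That inequality still holds if rejections with the wrong sign also count as errors, because they have $|X_j|\ge|T_j|$. It also holds for the proportion of the selected intervals $T_j\pm p^{-1}(qR/m)$ that miss their means. Theorem 1 therefore covers the directional FDR and the false coverage rate of Benjamini and Yekutieli [2005].

One-sided BH for the hypotheses $\mathbb ET_j\le0$ at level $q/2$ is BH at level $q$ with the scores $y_+(T_j)=-\log\{2\overline\Phi(T_j)\}$. Define $\hat s$ with these scores, and leave $A$ and $\Gamma$ unchanged. Since $y_+$ is convex, increasing and at most $y$, both (5) and Lemma 4 remain valid. So Theorem 1 holds for one-sided tests too.

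## 3 The sharp constant

The previous section mixed the data only with pure noise. To recover the nominal level, we also mix them with reflected data. This removes the leading part of the error term in Lemma 1.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $S=\log(m/q)$, and suppose $L\ge400$ and $(\log S)^2\le L$. Then, for every $\boldsymbol\theta$ and $\Sigma$, two-sided BH satisfies*

$$\int_0^1\mathrm{FDR}(c)\,dc\le\pi_0q\Big\{1+C\frac{(\log S)^2}L\Big\}.$$

*In particular, (2) holds.*

**Remark 2.** The leading constant cannot be lowered, because $\mathrm{FDR}(c)=\pi_0q$ for $c>0$ under independence. The condition in (2) allows $m\le\exp(L^k)$ for any fixed $k$, and so includes every $m$ polynomial in $1/q$. In the special case $\boldsymbol\theta=0$, Wei [2026, Theorem 3.4] proves the conclusion of (2) under the weaker condition $q\log m\to0$.

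*Proof.* By symmetry, we may let $c$ be uniform on $[-1,1]$ and independent of $X$. Fix $i$ with $\theta_i=0$. Its contribution to the averaged FDR is $qE_i/m$, where

$$E_i=\mathbb E\big[e^{\hat s(T)}\mathbf 1\{\hat s(T)\le y(X_i)\}\big].$$

Put

$$\ell=\log S,\qquad \eta=S^{-4},\qquad D=5\ell,\qquad \beta_0=4D/L .$$

The assumptions give $S\ge400$, $D\le L/4$ and $\beta_0\le1$. We will show that $E_i\le1+C\ell^2/L$. Using (8), define

$$F(s,t)=\mathbb P\{\hat s(c\boldsymbol\theta+W+u(t)v)>s\}.$$

The function $\hat s$ is even and the law of $(c,W)$ is symmetric. So replacing $v$ by $-v$ does not change $F$, and $F(s,t)=\mathbb P\{\hat s(T)>s\mid y(X_i)=t\}$.

*Step 1: approximate monotonicity.* Let $0<t_0<t_1\le3S$ with $t_1-t_0\ge S^{-2}$. We claim that, for every $s$,

$$F(s,t_1)-F(s-2\eta,t_0)\le\frac{t_1-t_0}{t_1}\min\Big[2,\ 2\beta_0+4\{F(s,t_1)-F(s+D,t_1)\}\Big]. \tag{16}$$

Write $F_1=F(s,t_1)$ and $F_2=F(s+D,t_1)\le F_1$. We may assume $F_1>0$. Put $\gamma=1-u(t_0)/u(t_1)$. Concavity of $u$ gives $\gamma\le(t_1-t_0)/t_1$. The hazard bound gives

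$$t_1-t_0\le\{u(t_1)^2+1\}\gamma\le(2t_1+1)\gamma,$$

so $\gamma\ge4\eta$.

For $\beta\in\{\beta_0,1\}$, set

$$\varepsilon=\frac\gamma{2-\beta},\qquad \alpha_1=1-\varepsilon,\qquad \alpha_2=(1-\beta)\varepsilon,\qquad \alpha_3=\beta\varepsilon .$$

Then $2\eta\le\varepsilon\le\gamma$ and $(\alpha_1-\alpha_2)u(t_1)=u(t_0)$. When $\beta=1$, everything that carries the weight $\alpha_2=0$ is omitted below.

Suppose $c_1,c_2\in[-1,1]$ and $w_1,w_2,w_3\in\mathbb R^m$ satisfy

$$\hat s(T^{(1)})>s,\qquad \hat s(T^{(2)})>s+D,\qquad \Gamma(w_3)\le L/2, \tag{17}$$

where $T^{(1)}=c_1\boldsymbol\theta+w_1+u(t_1)v$ and $T^{(2)}=c_2\boldsymbol\theta+w_2-u(t_1)v$. Put $Y=(1-\beta)T^{(2)}+\beta w_3$. For every $s'\le s$,

$$A(s',Y)\le e^{L-D}+e^{3L/4}\le2e^{L-D}\le\eta e^{L-1}.$$

For $\beta=1$, this follows from (9). For $\beta=\beta_0<1$, use (6) with $r=D$ and $r'=-L/4$, and then (4) and (9).

Now consider

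$$U=(1-\varepsilon)T^{(1)}+\varepsilon Y=(\alpha_1c_1+\alpha_2c_2)\boldsymbol\theta+\sum_j\alpha_jw_j+u(t_0)v .$$

If $\hat s(U)\le s-2\eta$, then Lemma 4 would give $\hat s(T^{(1)})\le s$, contrary to (17). Hence $\hat s(U)>s-2\eta$.

Let $h_1(w_1)$ and $h_2(w_2)$ be the probabilities, over uniform $c_1$ and $c_2$, of the first two conditions in (17). Let $h_0(w)$ be the probability over $c$ that $\hat s(c\boldsymbol\theta+w+u(t_0)v)>s-2\eta$. Put $h_3(w)=F_1\mathbf 1\{\Gamma(w)\le L/2\}$.

When $h_1(w_1)$, $h_2(w_2)$ and $h_3(w_3)$ are positive, the one-dimensional Brunn–Minkowski inequality gives

$$h_0\Big(\sum_j\alpha_jw_j\Big)\ge\alpha_1h_1(w_1)+\alpha_2h_2(w_2).$$

By the arithmetic–geometric mean inequality, it follows that in all cases

$$h_0\Big(\sum_j\alpha_jw_j\Big)+\alpha_3F_1\ge\prod_{j=1}^3h_j(w_j)^{\alpha_j}.$$

We have $\mathbb Eh_1(W)=F_1$ and $\mathbb Eh_2(W)=F_2$, and Lemma 2 gives $\mathbb Eh_3(W)\ge F_1/2$. Apply (7) and use $2^{-\alpha_3}\ge1-\alpha_3$. The result is

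$$F(s-2\eta,t_0)\ge F_1\{(F_2/F_1)^{\alpha_2}-2\alpha_3\}.$$

With $\beta=1$, the left side of (16) is at most $2\gamma F_1$. This is always at most $2\gamma$, and it is at most $4\gamma(F_1-F_2)$ if $F_2\le F_1/2$. If $F_2>F_1/2$, take $\beta=\beta_0$. The left side of (16) is then at most

$$\gamma F_1\log(F_1/F_2)+2\beta_0\gamma\le2\gamma(F_1-F_2)+2\beta_0\gamma .$$

This proves (16).

*Step 2: integration.* To absorb the shift $2\eta$, put $\omega(t)=2(t\wedge2S)/S^2\le4/S$. Apply Lemma 1 to the law of $\hat s(T)-\omega(t)$ given $y(X_i)=t$. With $G(s,t)=F(s+\omega(t),t)$, we obtain

$$e^{-4/S}E_i\le1+\int_0^\infty e^{-r}\int_0^\infty\{G(s,s+r)-G(s,s)\}_+\,ds\,dr. \tag{18}$$

Only $s\in[L-1,S]$ contributes. For $s<L-1$, we have $G(s,s)=1$. For $s>S$, hypothesis $i$ is rejected when $y(X_i)=s+r$, so $G(s,s+r)=0$. The ranges $r<S^{-2}$ and $r>S$ therefore contribute at most $1/S+Se^{-S}$.

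Fix $r\in[S^{-2},S]$ and $s\in[L-1,S]$. Then $\omega(s+r)-\omega(s)\ge2\eta$. By (16) and the monotonicity of $F$ in its first argument,

$$G(s,s+r)-G(s,s)\le\frac rs\big\{2\beta_0+4d_r(s)\big\},\qquad d_r(s)=F(s,s+r)-F(s+D+1,s+r).$$

Put $D'=D+2$ and $g(s)=F(s,s+r)\in[0,1]$. The first bound in (16) gives

$$g(s+D')\le F(s+D+1,s+r)+2D'/s .$$

Thus $d_r(s)\le g(s)-g(s+D')+2D'/s$, and

$$\int_{L-1}^Sd_r(s)\,ds\le D'+2D'\ell .$$

The inner integral in (18) is therefore at most

$$2r\beta_0\ell+\frac{4r(D'+2D'\ell)}{L-1}\le\frac{Cr\ell^2}L .$$

Since $S\ge L$, (18) gives $E_i\le1+C\ell^2/L$. Summing over the true nulls completes the proof. □

## 4 Lower bound for a common-factor model

We now show that the factor $1/\delta$ in Corollary 1(b) is necessary. The model is that of Lei [2026], with deterministic means. The additional point is that its inflation persists over an interval of signal strengths.

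**Theorem 3.** *There is a universal $b_0>0$ such that, for every sufficiently small $q$, some one-factor Gaussian model satisfies*

$$\mathrm{FDR}(c)\ge b_0q\sqrt L\qquad\text{for all }c\in[1-L^{-1/2},1].$$

*Together with Corollary 1(b), this proves (3).*

*Proof.* Let $m=2N$ and $r_j=p^{-1}(qj/m)$. Let $Z,\varepsilon_1,\varepsilon_2,\dots$ be independent standard normal variables. For $1\le j\le N$, set

$$T_j=\tfrac12Z+\tfrac{\sqrt3}2\varepsilon_j,\qquad T_{N+j}=\tfrac32c\,r_j-Z .$$

Write $3c/2=1+\alpha$. For $c$ in the stated interval, $\frac12-\frac32L^{-1/2}\le\alpha\le\frac12$. Take $q$ so small that $\alpha\ge1/3$ and $1.2\sqrt L<r_N<2\sqrt L$. This is possible because $r_N=p^{-1}(q/2)\sim\sqrt{2L}$.

Condition on $Z=z\in[\sqrt L,1.2\sqrt L]$. All non-null statistics are then positive. The null statistics are independent, and the ratio of their density to the standard normal density is

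$$\frac2{\sqrt3}\exp\Big\{\frac{z^2}2-\frac23\Big(\frac x2-z\Big)^2\Big\}. \tag{19}$$

Consider the fraction of nulls with $|T_j|\ge r$. By Glivenko–Cantelli, almost surely for all large $N$, it lies between $1/2$ and $3/2$ times its conditional expectation, simultaneously for $0\le r\le4\sqrt L+1$.

We claim that, for all large $N$ and all $c$ in the interval, the BH cutoff $\hat r=p^{-1}(qR/m)$ satisfies

$$|\hat r-z/\alpha|\le1. \tag{20}$$

Since $z/\alpha\ge2\sqrt L>r_N$, for large $N$ some $r_j$ with $j\le N$ lies in $[z/\alpha,z/\alpha+1]$. The first $j$ non-null statistics are at least $(1+\alpha)r_j-z\ge r_j$. Hence $\hat r\le r_j\le z/\alpha+1$.

Next let $p^{-1}(q)\le r\le z/\alpha-1$. Then $(r+z)/(1+\alpha)\ge r+1/4$. The number of non-null statistics at or above $r$ is thus at most

$$\frac mq\,p(r+1/4)\le e^{-r/4}\,\frac{mp(r)}q .$$

By (19), the number of nulls with $|T_j|\ge r$ is at most $me^{z^2/2}p(r)\le q^{0.28}\,mp(r)/q$. For small $q$, the two counts sum to less than $mp(r)/q$. At $r=\hat r$ they sum to exactly $R=mp(\hat r)/q$. This proves (20).

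For $x\in[\hat r,\hat r+1]$, (20) gives

$$|x/2-z|\le z\{1/(2\alpha)-1\}+1\le7 .$$

This interval has standard normal probability at least $p(\hat r)/4$. By (19), there is therefore a universal $b_1>0$ such that, almost surely,

$$\liminf_{N\to\infty}\ \inf_{c\in[1-L^{-1/2},1]}\mathrm{FDP}(c)\ge b_1qe^{z^2/2}.$$

Integrate over $z\in[\sqrt L,1.2\sqrt L]$ and apply Fatou's lemma. This gives

$$\liminf_{N\to\infty}\ \inf_{c\in[1-L^{-1/2},1]}\mathrm{FDR}(c)\ge\frac{0.2\,b_1}{\sqrt{2\pi}}\,q\sqrt L .$$

A sufficiently large $N$ gives the required model. For $\delta\ge L^{-1/2}$, its FDR integrates to at least $b_0q$ over $[1-\delta,1]$, which is the lower bound in (3). □

## 5 Discussion

Gaussian dependence can inflate the FDR of BH by an unbounded factor, but no correlation matrix and signal pattern can do so across a fixed proportion of signal strengths. Inflation by a factor $K$ occupies a set of relative measure $O(1/K)$. Lei's example attains this rate at $K\asymp\sqrt L$. Simulation studies often plot the FDR against the signal strength, and Theorems 1 and 2 bound the area under such curves. This offers one explanation for why large inflation is hard to find in simulations.

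The results also give guarantees when the signal strength is random. This happens when the sample size varies independently of the data, and in hierarchical models with a global scale parameter. By Corollary 1(b), a relative uncertainty of $L^{-1/2}$ already yields, for every $\Sigma$, the rate $q\sqrt L$ that Lei [2026] proved for one-factor models.

There are limits to what has been proved. An average over $c$ does not certify any particular value of $c$. The constants have not been optimized, and they give no useful numerical bound at $q=0.05$. We have not determined the order in (3) for $\delta<L^{-1/2}$, nor whether the restriction on $m$ in Theorem 2 can be removed. Finally, one may ask whether (1) holds with $C=1$ at every level. At $\boldsymbol\theta=0$, this would give the two-sided Gaussian Simes inequality for arbitrary correlation, which remains open [Zhang, 2026].
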